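# A Gap Theorem for Universal Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Can anything search the space of programs faster than time-sharing? Levin Search and Frontier Search divide their time among candidate programs, so the factors $c_i$ by which they slow the candidates down obey Kraft's inequality $\sum_i 1/c_i\le 1$. An algorithm that inspects the candidates is under no evident obligation to do the same. For every paddable problem with polynomial-time verification, and with time measured on deterministic pointer machines, we prove a dichotomy. Either every slowdown guarantee that can be met for all choices of candidates obeys Kraft's inequality exactly, or Levin's factor $2^{l(p)}$ can be lowered to $O(2^{\beta l(p)})$ for some $\beta<1$. For satisfiability of general circuits the first case holds unless exhaustive search can be improved exponentially. For algorithms that race arbitrary programs with logarithmic extra memory, the inequality follows from $\mathrm{NP}\ne\mathrm{PSPACE}$ alone. Finally, for a wide class of trade-offs between length and runtime, beating Frontier Search on circuit satisfiability by an unbounded factor implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

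## Introduction

A universal search algorithm is given an instance $x$ of an inversion problem and competes with every program that might solve it. Levin Search (Lev73) gives each program $p$ a share $2^{-l(p)}$ of its time, where $l(p)$ is the length of a prefix-free encoding. It is therefore slower than $p$ by a factor of about $2^{l(p)}$. This factor is the main obstacle to using it.

Frontier Search (SGSS10) lets the user choose how the time is divided. Given programs $p_1,p_2,\dots$ and a complexity function $\psi(i,\tau)$, it executes the steps $(i,\tau)$ in order of increasing $\psi$. Its cost is the number of grid points inside the resulting frontier. With $\psi(i,\tau)=\tau/\pi_i$ for a normalized prior $\pi$, this number is at most $\tau/\pi_i$. With the improper prior $\pi_i=1/i$ it is of order $i\tau\log(i\tau)$.

These counts are clearly necessary for a method that can do nothing with a program except run it. A general algorithm can also analyze the instance, read the programs and merge their computations. Hutter's algorithm (Hut02) indeed reduces the multiplicative factor to $5$ for provably correct programs with provable, quickly computable time bounds. Without such bounds its factor is again exponential. This leads to the question we study:

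*Can an arbitrary algorithm guarantee more than time-sharing does?*

A coarse answer is folklore. A factor $2^{(1-\varepsilon)l(p)}$ would give exponentially faster satisfiability algorithms, because $p$ may simply print a solution. This leaves open all the finer questions. It does not exclude linear-time search with an improper prior. It does not exclude an absolute multiplicative constant, paid for by additive terms that depend on $p$. Nor does it say whether searching two programs costs twice as much as running one.

We show that a constant saving on finitely many programs already implies an exponential one. Suppose, for example, that any two programs for a paddable problem with polynomial-time verification can be combined into a program that is at most $1.99$ times slower than the faster of them, up to an additive polynomial. Then the exponent of Levin's factor drops for that problem. The combined program need not be obtained effectively. Theorem 8 determines the best exponent exactly from the guarantees available for finitely many programs.

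The idea of applying an improved search algorithm to itself is known. Williams (Wil13) used it to derive $\mathrm{LOGSPACE}\ne\mathrm{NP}$ from a space-efficient polynomial saving over exhaustive search. Related amplification theorems are due to Paturi and Pudlák (PP10), Salamon and Wehar (SW22), and Williams (Wil24). These results start from a saving in the exponent, which absorbs the cost of simulation. We start from an arbitrarily small constant saving, which a single simulation would destroy. We first enlarge it by the power trick familiar from Karush's proof of the Kraft–McMillan inequality (Kar61). We then iterate through an interpreter whose overhead does not depend on the interpreted program (Jon93).

We begin by defining the guarantees of an arbitrary search algorithm. Then we prove the gap theorem and derive the optimal slowdown factors. After that we treat non-separable criteria, and finally algorithms with little memory, for which no exponential-time assumption is needed.

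## Arbitrary Search Algorithms

Constant factors are meaningful only on a fixed machine. We use deterministic pointer machines (Sch80). A *program* is a finite flowchart with finitely many pointer variables, working on nodes with two pointer fields. One step creates a node, copies a pointer, or branches on the equality of two pointers. Every instruction names its successor. Strings are singly linked lists, and the input is read-only. These machines and word RAMs simulate each other with polylogarithmic overhead.

We fix a prefix-free encoding of programs, decodable in polynomial time, in which a constant string $z$ costs $|z|+O(\log|z|)$ bits. Logarithms are binary. The symbol $\mathrm{poly}$ denotes a polynomial that may depend on the programs fixed in the context.

There is an absolute constant $\kappa\ge2$ and an *interpreter* that executes $t$ steps of any program $p$ on any string $y$ within

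$$\kappa t+\mathrm{poly}(l(p)+|y|)$$

steps. It first builds the flowchart as a graph in which each instruction points to its successors and to the cells holding its variables. After that each step costs $O(1)$. A time limit $T$ is kept in a binary counter at amortized constant cost, and adds $O(\log T)$ to the bound. We only ever read outputs of polynomial length.

**Definition 1.** *An* inversion problem *is a polynomial-time decidable relation between instances $x$ and solutions of length at most $\mathrm{poly}(|x|)$. We write $\tau_p(x)$ for the runtime of $p$ on $x$ if $p$ outputs a solution, and put $\tau_p(x)=\infty$ otherwise. The problem is* paddable *if there is an injective map $(x,z)\mapsto x\#z$, computable and invertible in polynomial time, such that $x\#z$ has the same solutions as $x$.*

One may think of $z$ as a comment. Our main example is *circuit satisfiability*: find a satisfying assignment of a Boolean circuit with $n$ inputs. Here a comment can be written into unused gates, which leaves $n$ unchanged. In this section and the next we fix a paddable inversion problem.

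**Definition 2.** *Let $c\ge1$. A program $A$ has* slowdown $c$ *against $p$ if*

$$\tau_A(x)\le c\cdot\tau_p(x)+\mathrm{poly}(|x|)\qquad\text{for all }x.$$

*A vector $(c_1,\dots,c_m)$ is* feasible *if for all programs $p_1,\dots,p_m$ there is a program $A$ that has slowdown $c_i$ against $p_i$ for every $i$.*

The definition leaves room for three ways in which one might hope to beat time-sharing:

1. $A$ may analyze the instance in order to select a promising program. The additive polynomial makes such an analysis free.
2. $A$ may share work between the programs, or solve the instance by a different method altogether.
3. $A$ may use any finite amount of knowledge about $p_1,\dots,p_m$, provable or not, since it is only required to exist.

**Proposition 3.** *Every rational vector with $\sum_i1/c_i\le1$ is feasible.*

*Proof.* Choose an integer $D$ such that all $D/c_i$ are integers, and a cyclic schedule of length at most $D$ in which $p_i$ has $D/c_i$ slots. Give the programs disjoint variables. Let the control state of $A$ consist of the position in the schedule and the current instructions of all the programs. Then each program step is one step of $A$. When a program halts, $A$ checks its output in polynomial time, and either returns it or drops the program. Within $c_i\tau+D$ scheduled steps, $p_i$ has been offered $\tau$ steps. □

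**Definition 4.** *A program $S$ is a* universal search with exponent $\beta>0$ *if there are a constant $C$ and a polynomial $P$ such that*

$$\tau_S(x)\le C\,2^{\beta l(p)}\bigl(\tau_p(x)+P(|x|+l(p))\bigr)$$

*for all $p$ and $x$. The* search exponent *$\alpha$ of the problem is the infimum of all such $\beta$.*

## The Gap Theorem

The programs that are hardest to combine take their orders from the instance.

**Definition 5.** *On input $x\#(h,v)$, where $h$ is a program and $v$ a string, the program $u_i$ interprets $h$ on $(x,h,v,i)$ and returns its output. On other inputs it does not halt.*

We have $l(u_i)\le(1+o(1))\log i$. If $h$ produces a solution in $t$ steps, then $u_i$ does so in $\kappa t$ steps plus a polynomial in its input length and $\log i$.

For a vector $(c_1,\dots,c_m)$ and a word $w=i_1\cdots i_r$ over $\{1,\dots,m\}$, write $c_w=c_{i_1}\cdots c_{i_r}$. The next statement makes unequal slowdowns equal.

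**Proposition 6.** *Let $c_i\ge1$, $\beta>0$ and $\sum_ic_i^{-1/\beta}>1$. For every $g\ge1$ there are $r,k\ge1$ and a set $W$ of $2^k$ words of length $r$, all with the same product $c_w=c$, such that $gc\le2^{\beta k}$.*

*Proof.* Put $\sigma=\sum_ic_i^{-1/\beta}$. The sum of $c_w^{-1/\beta}$ over all words of length $r$ is $\sigma^r$, and $c_w$ takes at most $(r+1)^m$ values. Hence some value $c$ is shared by

$$b\ge c^{1/\beta}\,\sigma^r/(r+1)^m$$

words. For large $r$ this is at least $2(gc)^{1/\beta}$. Take $k=\lfloor\log b\rfloor$ and keep $2^k$ of these words. □

Now we let a search algorithm search over copies of itself.

**Proposition 7.** *Suppose $A$ has slowdown $c_i$ against $u_i$ for all $i$ in a finite set $I$, and*

$$\sum_{i\in I}(\kappa^2c_i)^{-1/\beta}>1.$$

*Then there is a universal search with exponent $\beta$.*

*Proof.* Apply Proposition 6 to $d_i=\kappa^2c_i$ with $g=1$. This gives a set $W\subseteq I^r$ of $2^k$ words with $d_w\le2^{\beta k}$. Identify $W$ with $\{0,1\}^k$, so that every concatenation of words from $W$ spells a bit string. Let $h$ be Algorithm 1. It receives its own text as part of its input.

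> **Algorithm 1: Descent.**
> **Input:** $x$, $h$, a word $v$ over $I$, an index $i$
> **if** $vi$ spells a bit string that begins with a program $p$
> **then** interpret $p$ on $x$ and return its output;
> **else** interpret $A$ on $x\#(h,vi)$ and return its output.

On input $x$, the search $S$ interprets $A$ on $x\#(h,v)$ with $v$ empty.

Fix $p$ and $x$ with $\tau_p(x)<\infty$. Pad $p$ with zeros to $\lceil l(p)/k\rceil$ blocks of $k$ bits, and let $i_1\cdots i_D$ be the word that spells the result. Put

$$x_j=x\#(h,i_1\cdots i_j),\qquad a_j=\tau_A(x_j)\quad(0\le j<D),\qquad a_D=\tau_p(x).$$

A proper prefix of $i_1\cdots i_D$ spells either nothing or a proper prefix of $p$. Since the encoding is prefix-free, it does not trigger the first branch of Algorithm 1. So on input $x_j$ the program $u_{i_{j+1}}$ runs $A$ on $x_{j+1}$ if $j+1<D$, and runs $p$ on $x$ if $j+1=D$. In both cases it uses two layers of interpretation. The slowdown of $A$ therefore gives

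$$a_j\le d_{i_{j+1}}\,a_{j+1}+P,$$

where $P$ is one fixed polynomial in $|x|+l(p)$. Since $d_i\ge2$, this implies $a_j+P\le d_{i_{j+1}}(a_{j+1}+P)$. Hence

$$a_0\le2^{\beta k\lceil l(p)/k\rceil}(a_D+P)\le2^{\beta k}\,2^{\beta l(p)}\bigl(\tau_p(x)+P\bigr).$$

Finally $\tau_S(x)\le\kappa a_0+\mathrm{poly}(|x|)$. □

For feasible vectors the constant $\kappa$ disappears, and the implication can be reversed.

**Theorem 8.** *Consider a paddable inversion problem with search exponent $\alpha$, and let $\beta>0$. There is a feasible vector with $\sum_ic_i^{-1/\beta}>1$ if and only if $\beta>\alpha$.*

*Proof.* ($\Rightarrow$) If $(c_i)_i$ and $(c'_j)_j$ are feasible, then so is $(c_ic'_j)_{i,j}$. Indeed, given programs $p_{ij}$, first combine the programs with the same $i$ into a program $A_i$ with slowdowns $c'_j$. Then combine the $A_i$ with slowdowns $c_i$. Thus the vector of all $c_w$ with $|w|=r$ is feasible for every $r$.

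By continuity, $\sigma=\sum_ic_i^{-1/\beta'}>1$ for some $0<\beta'<\beta$. Choose $r$ with $\sigma^r>\kappa^{2/\beta'}$, so that $\sum_w(\kappa^2c_w)^{-1/\beta'}>1$. Apply feasibility to $u_1,\dots,u_{m^r}$. Proposition 7 gives $\alpha\le\beta'<\beta$.

($\Leftarrow$) Let $S$ be a universal search with exponent $\beta'<\beta$. Given $p_1,\dots,p_m$, let $h$ be the program that on $(x,h,v,i)$ interprets $p_i$ on $x$. Let $A$ interpret $S$ on $x\#(h,v)$ with $v$ empty. On this input $u_i$ finds a solution within $\kappa^2\tau_{p_i}(x)+\mathrm{poly}(|x|)$ steps. Hence $A$ has slowdown

$$c=\kappa^3C\max_{i\le m}2^{\beta'l(u_i)}\le m^{\beta'+o(1)}$$

against every $p_i$, where we take $C\ge1$. This number does not depend on the programs, so $(c,\dots,c)$ is feasible. For large $m$ we have $m\,c^{-1/\beta}>1$. □

**Corollary 9.** *For every paddable inversion problem exactly one of the following holds.*

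1. *$\alpha=1$. Every feasible vector satisfies $\sum_i1/c_i\le1$, so a rational vector is feasible exactly when time-sharing achieves it.*
2. *$\alpha<1$. There is a universal search with exponent $\beta<1$.*

*Proof.* The vector $(2,2)$ is feasible by Proposition 3, so Theorem 8 gives $\alpha<\beta$ for all $\beta>1$. Thus $\alpha\le1$. Now apply Theorem 8 with $\beta=1$. □

To decide between the two cases we use the following hypothesis.

**(H)** *For no $\varepsilon>0$ can satisfiability of Boolean circuits $x$ with $n$ inputs be decided in deterministic time $2^{(1-\varepsilon)n}\,\mathrm{poly}(|x|)$.*

The restriction to general circuits matters. Recent preprints refute the Exponential Time Hypothesis for 3-SAT (Ope26; Cla26). To our knowledge their algorithms do not extend to circuits of arbitrary polynomial size, and (H) remains open.

**Corollary 10.** *Assume (H). Then circuit satisfiability has $\alpha=1$, and every feasible vector satisfies $\sum_i1/c_i\le1$. The inequality remains true if the additive term in Definition 2 is enlarged to $2^{\delta n}\,\mathrm{poly}(|x|)$, for any fixed $0\le\delta<1$.*

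*Proof.* We may take $\delta$ rational. Suppose a vector with $\sum_i1/c_i>1$ is feasible with the enlarged term. Comments do not change $n$. So the proofs of Proposition 7 and of Theorem 8 ($\Rightarrow$) apply with $2^{\delta n}P$ in place of $P$, and give a search $S$ with some exponent $\beta<1$ and this additive term.

A satisfiable circuit is solved in time $2^{\delta n}\,\mathrm{poly}(|x|)$ by a program that stores $\lceil(1-\delta)n\rceil$ bits of a solution and tries all values of the others. Its length is $(1-\delta)n+O(\log n)$. Running $S$ for $2^{(\beta(1-\delta)+\delta)n}\,\mathrm{poly}(|x|)$ steps and checking the output therefore decides satisfiability, contrary to (H). The case $\delta=0$ and Theorem 8 give $\alpha=1$. □

Three cases illustrate the result. All of them concern circuit satisfiability and assume (H).

**Example 11.** *There are two programs such that no algorithm is at most $1.99$ times slower than the faster one on every satisfiable instance, even if it gets $2^{0.99n}\,\mathrm{poly}(|x|)$ steps for free. The two programs can be taken to be correct and complete solvers. To see this, start from a pair for which $1.999$ is impossible, and let each member share a small fraction of its time with exhaustive search.*

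**Example 12.** *For a normalized prior with all $\pi_i>0$, Frontier Search executes at most $\tau/\pi_i$ steps. For small $\varepsilon>0$, choose $m$ with $\pi_1+\dots+\pi_m>1-\varepsilon$. Then the vector $((1-\varepsilon)/\pi_i)_{i\le m}$ is not feasible. So the bound cannot be improved by any constant factor for all choices of programs.*

**Example 13.** *Proposition 7 and continuity in $\beta$ show that the slowdowns of any single algorithm against $u_1,u_2,\dots$ satisfy $\sum_i1/c_i\le\kappa^2$. Hence no algorithm has slowdown $O(1/\pi_i)$ for an improper prior. In particular, the bound $i\tau\log(i\tau)$ cannot be lowered to $O(i\tau)$. Likewise no algorithm has one absolute constant, such as Hutter's $5$, against all programs.*

When $\alpha=1$ we can also identify the best slowdowns against individual programs. Let $c(A,p)$ be the infimum of the slowdowns of $A$ against $p$, or $\infty$ if there is none. Let $K'(i)$ be prefix complexity relative to the halting problem. The upper bound below uses the standard finite approximation of this oracle (BMSV08).

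**Proposition 14.** *For every computable sequence $p_1,p_2,\dots$ there is a program $A$ with $c(A,p_i)=O(2^{K'(i)})$. If $\alpha=1$, then every program $A$ has $c(A,u_i)=\Omega(2^{K'(i)})$, with a constant depending on $A$.*

*Proof.* Let $V$ be the self-delimiting oracle machine that defines $K'$. Let $H_N$ be the part of the halting problem enumerated in $N$ steps. Let $E_N$ be the set of pairs $(z,p_i)$ such that $V$ with oracle $H_N$ reads $z$ and outputs $i$ within $N$ steps. The strings $z$ occurring in $E_N$ are prefix-free.

On input $x$, the program $A$ spends $|x|$ steps computing $E_1,E_2,\dots$ and keeps the last complete set. In phase $j$ it runs $p_i$ for $\lfloor2^{j-|z|}\rfloor$ steps for each pair in this set, runs exhaustive search for $2^j$ steps, and checks the outputs. The first $J$ phases cost $O(2^J)+J\cdot\mathrm{poly}(|x|+J)=O(2^J)+\mathrm{poly}(|x|)$.

For all sufficiently long $x$, the set contains $(z,p_i)$ with $|z|=K'(i)$. Then $A$ stops with $2^J\le2^{K'(i)+1}\tau_{p_i}(x)$. The finitely many shorter instances are solved by exhaustive search, at a cost absorbed by the additive term.

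Now let $\alpha=1$. As in Example 13, $\sum_i1/c(A,u_i)\le\kappa^2$. For rational $\rho$, the inequality $c(A,u_i)<\rho$ holds if and only if there are a rational $c\in[1,\rho)$ and an integer $d$ such that, for all $x$ and $t$, if $u_i$ solves $x$ in $t$ steps then $A$ solves it within $ct+(|x|+2)^d$ steps. This is a $\Sigma_2$ condition. So $i\mapsto1/(\kappa^2c(A,u_i))$ is a semimeasure that is lower semicomputable relative to the halting problem. By the relativized coding theorem (LV93), every such semimeasure is $O(2^{-K'(i)})$. □

## General Complexity Criteria

For a general complexity function the shares of the programs vary over time, and no finite set of programs need receive a fixed fraction of it. A saving then compounds more slowly, but it still compounds.

We consider functions $\psi$ that are non-decreasing in both arguments and have finite sublevel sets. We assume that $\psi(i,\tau)$ and $\psi(i',\tau')$ can be compared in time polynomial in $i+\tau+i'+\tau'$. Frontier Search always executes the available step of least $\psi$, and breaks ties in favor of the smaller index. Let $t_i(T)$ be the number of steps assigned to program $i$ among its first $T$ steps. Then

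$$t_1(T)\ge t_2(T)\ge\cdots,\qquad\sum_it_i(T)=T,$$

and these numbers can be computed in time $\mathrm{poly}(T)$.

**Definition 15.** *Such a function $\psi$ is* deep *if there is $\gamma\in(0,1]$ such that, for all large $T$, the programs with $t_i(T)\ge T^\gamma$ together receive at least $\gamma T$ steps. A program $A$* outruns *Frontier Search on $p_1,p_2,\dots$ if for every $g$ there is a polynomial $P$ such that, for all $x,i,T$,*

$$\tau_{p_i}(x)\le t_i(T)\quad\Longrightarrow\quad\tau_A(x)\le T/g+P(|x|).$$

Any bound of the form $o(T)+\mathrm{poly}(|x|)$ qualifies. Moreover, $A$ may return any solution, whether or not it comes from the $\psi$-optimal program.

**Theorem 16.** *Let $\psi$ be deep. Suppose that for circuit satisfiability some program outruns Frontier Search on $u_1,u_2,\dots$. Then for every $k$, satisfiability of circuits with $n$ inputs and $n^k$ gates can be decided in time $O(2^n/n^k)$. Consequently $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

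*Proof.* Let $A$ be that program. Fix $k$ and a large integer $g$, to be chosen later. Let $x$ be a circuit as in the statement, with $n$ large. Put

$$a=\lceil2/\gamma\rceil,\qquad B_0=2^{\lceil n^{1/4}\rceil},\qquad B_{j+1}=B_j^{\,a},\qquad T_j=gB_{j+1},\qquad J=\Bigl\lfloor\frac{\log n}{4\log a}\Bigr\rfloor.$$

Then $B_J\le2^{2\sqrt n}$, and every polynomial in $n$ is $o(B_0)$.

*Allocation.* Let $j<J$. If $t_i(T_j)\ge T_j^\gamma$, let $m_{j,i}$ be the largest power of two not exceeding $t_i(T_j)/(2\kappa^2B_j)$. It is at least $1$, because $T_j^\gamma\ge B_j^2$. For all other $i$ let $m_{j,i}=0$. Since $\psi$ is deep,

$$M_j:=\sum_im_{j,i}\ \ge\ \rho\,\frac{B_{j+1}}{B_j},\qquad\text{where }\rho=\frac{\gamma g}{4\kappa^2}.\tag{1}$$

For each $j$ the sequence $m_{j,1},m_{j,2},\dots$ is non-increasing and takes $O(\sqrt n)$ values. A table of the multiplicities of its nonzero values has polynomial size. From it, any $m_{j,i}$ and any prefix sum can be found in polynomial time. We compute the tables for all $j$ once, in time $2^{O(\sqrt n)}$.

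*Blocks.* Identify assignments with integers modulo $2^n$. Let $E$ be a polynomial in $n$, independent of $g$, such that $V$ consecutive assignments can be tested in $VE$ steps. Put $V_0=\lfloor B_0/E\rfloor$ and $V_{j+1}=M_jV_j$. A *$j$-block* consists of $V_j$ consecutive assignments. Split each $(j+1)$-block into $M_j$ consecutive $j$-blocks. Assign the first $m_{j,1}$ of them to index $1$, the next $m_{j,2}$ to index $2$, and so on.

To *search* a $0$-block means to test its assignments. To search a $(j+1)$-block means to run $A$ on $x\#(h,v)$, where $v$ contains the tables, the level and the start of the block. Given the index $i$, the program $h$ interprets the searches of the $m_{j,i}$ blocks assigned to $i$, each with time limit $B_j$. It returns the first output that satisfies $x$.

We claim that if a $j$-block contains a satisfying assignment, then its search returns a solution within $B_j$ steps. For $j=0$ this holds by the choice of $V_0$. Assume it for $j$, and suppose a $(j+1)$-block contains a solution in a part assigned to $i$. Then

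$$\tau_{u_i}(x\#(h,v))\le m_{j,i}\bigl(\kappa^2B_j+\mathrm{poly}(n)\bigr)\le2\kappa^2m_{j,i}B_j\le t_i(T_j).$$

Definition 15, applied with $2g$, shows that $A$ returns a solution within $T_j/(2g)+\mathrm{poly}(n)\le B_{j+1}$ steps. This proves the claim.

*Total time.* Cover all assignments by $\lceil2^n/V_J\rceil$ blocks of level $J$. Search each with time limit $B_J$ and check the outputs. By (1), $V_J/B_J\ge\rho^JV_0/B_0\ge\rho^J/(2E)$. The total time is therefore

$$O(2^nE/\rho^J)+2^{O(\sqrt n)}.$$

Since $\rho^J\ge n^{(\log\rho)/(4\log a)}/\rho$, this is $O(2^n/n^k)$ for sufficiently large $g$.

The last assertion follows from a theorem of Williams (Wil13; Wil14). There is a constant $k_0$ such that, if satisfiability of circuits with $n$ inputs and $n^k$ gates can be decided in time $O(2^n/n^{k_0})$ for every $k$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. □

**Example 17.** *All three worked examples of (SGSS10) are deep. Let $C$ be the value of $\psi$ at step $T$.*

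- *For $\psi=2^i\tau$, the first program receives $\Omega(T)$ steps.*
- *For $\psi=i\tau$, we have $C/i-1\le t_i\le C/i$ and $T=\Theta(C\log C)$. The programs $i\le\sqrt C$ receive $\Omega(\sqrt C)$ steps each and $\Omega(T)$ in total.*
- *For $\psi=\tau(i+\tau)$, we have $t_i\le C/i$, and $t_i=\Theta(\min\{\sqrt C,C/i\})$ for $i\le C^{3/4}$. Again $T=\Theta(C\log C)$. The programs $i\le C^{3/4}$ receive $\Omega(C^{1/4})$ steps each and $\Omega(T)$ in total.*

## Search in Place

Hypothesis (H) is a strong quantitative assumption. In this section we replace it by a standard separation of complexity classes, at the price of limiting the memory of the search.

We now take the task to be detecting that one of the programs halts. This is the form search takes when the test of a solution may be slow and is counted as part of each program. Let $t_p(x)$ be the halting time of $p$ on $x$. Let $s_p(x,T)$ be the largest number of non-input nodes reachable from its variables during the first $T$ steps.

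**Definition 18.** *A program $q$ is an* in-place race *of $p_1,\dots,p_m$ with slowdowns $c_1,\dots,c_m\ge1$ if for all $x$ and $T$:*

1. *$q$ halts on $x$ only if some $p_i$ does;*
2. *$t_q(x)\le c_i\,t_{p_i}(x)+\mathrm{poly}(|x|)$ for every $i$;*
3. *$s_q(x,T)\le\max_is_{p_i}(x,T)+O(\log(|x|+T))$.*

The restarting form of Levin Search runs the programs one after another with doubling time limits. It is an in-place race with slowdowns $O(1/\pi_i)$, for any normalized prior $\pi$.

The following proof cuts a computation into pieces and checks the pieces separately. This goes back to Nepomnjaščiĭ (Nep70), and Williams (Wil13) combined it with improved search.

**Theorem 19.** *Let $\sum_{i=1}^m1/c_i>1$. If every $m$ programs have an in-place race with slowdowns $c_1,\dots,c_m$, then $\mathrm{NP}=\mathrm{PSPACE}$.*

*Proof.* An in-place race of in-place races is an in-place race, and the slowdowns multiply. Apply Proposition 6 with $\beta=1$ and $g=2\kappa$, and put idle loops at the words outside $W$. We obtain constants $b$ and $c$ with $\kappa c\le b/2$ such that every $b$ programs have an in-place race with all slowdowns equal to $c$.

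*Snapshots.* A snapshot of a run on input $x$ lists the current instruction and the reachable non-input nodes. It gives each node an access path from a variable. These paths form a spanning forest, and parents are listed before their children. It also gives the target of every variable and field, as a number in the list or a position in $x$. A snapshot with $s$ nodes has length $\mathrm{poly}(s+\log|x|)$.

Suppose a snapshot is part of the read-only input, and $x$ is a suffix of that input. Then two operations take polynomial time and only logarithmically many nodes beyond those of the run.

- To *compare* a state with the snapshot, check the instruction, check that the paths lead to distinct non-input nodes, and check all targets.
- To *load* the snapshot, create the nodes along their paths in the listed order, and then set all targets.

If a state passes the comparison, then loading the snapshot reproduces its reachable part up to isomorphism.

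*Checkers.* Consider inputs $x'=(p,\theta,Z_1,\dots,Z_b,x)$, with $\theta$ in binary and $x$ as a suffix. The checker $h_1$ starts $p$ on $x$. For $i>1$, the checker $h_i$ instead loads $Z_{i-1}$. Each $h_i$ then interprets $\theta$ steps of $p$. If $p$ has not halted and the state matches $Z_i$, it enters an idle loop. In every other case it halts. The checkers use the machine's own nodes as the nodes of $p$, and they do not copy $x$. They have the following properties.

(a) A checker that halts does so within $\kappa\theta+\mathrm{poly}(|x'|)$ steps.

(b) If $p$ halts on $x$ within $b\theta$ steps, then some checker halts, whatever the $Z_i$ are. Otherwise, by induction on $i$, the true run would reach step $i\theta$ without halting and would match $Z_i$ there.

(c) If $p$ never halts on $x$ and the $Z_i$ are its true snapshots, then no checker halts. Each uses at most $s_p(x,b\theta)+O(\log(|x'|+\theta))$ nodes, with a constant depending on $p$.

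Let $q$ be an in-place race of $h_1,\dots,h_b$. If $\theta=\lceil t/b\rceil$, then $c\kappa\theta\le(t+b)/2$. By (a), there is thus an increasing integer polynomial $P$ such that, whenever some checker halts, $q$ halts within $\lfloor t/2\rfloor+P(|x'|)$ steps.

*Certificates.* Let $\mathcal L\in\mathrm{PSPACE}$. There are a program $q_0$ and a polynomial $N=N(|x|)\ge|x|$ such that $q_0$ uses at most $N$ nodes, halts within $2^N$ steps if $x\notin\mathcal L$, and never halts if $x\in\mathcal L$. Put $q_j=q$ for $j\ge1$. Starting from $x_0=x$ and $t_0=2^N$, a certificate supplies $b$ snapshots for each $j<N$. These define

$$\theta_j=\lceil t_j/b\rceil,\qquad x_{j+1}=(q_j,\theta_j,Z_{j,1},\dots,Z_{j,b},x_j),\qquad t_{j+1}=\lfloor t_j/2\rfloor+P(|x_{j+1}|).$$

By induction,

$$t_j\le2^{N-j}+2P(|x_j|).\tag{2}$$

The verifier accepts if $q$ does not halt on $x_N$ within $t_N$ steps. By (2), it runs in time polynomial in $|x|$ and the length of the certificate.

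Let $x\notin\mathcal L$. By (b) and induction, $q_j$ halts on $x_j$ within $t_j$ steps for every $j$. So every certificate is rejected.

Let $x\in\mathcal L$, and supply the true snapshots at every level. By (c) and condition 1, no $q_j$ halts on $x_j$. So this certificate is accepted.

It remains to bound its length. Put $s_j=s_{q_j}(x_j,b\theta_j)$. We show by induction, for large $N$, that $|x_j|,t_j\le4^N$ and $s_j\le C(j+1)N$ with a constant $C$. These bounds hold for $j=0$. If they hold up to level $j$, then all snapshots up to that level have length at most one fixed polynomial in $N$. Hence $|x_{j+1}|\le\mathrm{poly}(N)\le4^N$, and (2) gives $t_{j+1}\le4^N$. Now (c) and condition 3 give $s_{j+1}\le s_j+CN$. The constant does not depend on $j$, since only the two programs $q_0$ and $q$ occur.

Thus $|x_N|\le\mathrm{poly}(N)$, and $\mathcal L\in\mathrm{NP}$. □

## Discussion

Kraft's inequality enters Levin Search as bookkeeping: the shares of time must sum to at most one. Theorem 8 shows that a version of it binds all algorithms. If $\alpha>0$, every feasible vector satisfies $\sum_ic_i^{-1/\alpha}\le1$, and the inequality fails if $\alpha$ is replaced by any larger number. The same number $\alpha$ is the best exponent for Levin's factor.

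We do not determine $\alpha$ unconditionally. If $\mathrm P=\mathrm{NP}$, then every vector is feasible and $\alpha=0$. So a proof that $\alpha=1$ for some problem would separate $\mathrm P$ from $\mathrm{NP}$.

The lower bounds concern the worst case over programs and instances. They are consistent with the success of algorithm selection on particular distributions, and with methods that learn a better prior from earlier tasks (Sch04). For a program with a provable and quickly computable time bound, Hutter's method still applies. Example 13 shows that under (H) some such restriction is necessary.

For general criteria, Theorem 16 addresses savings by an unbounded factor, and leaves the exact constant open. It does not cover criteria such as $\psi(i,\tau)=\sqrt i\cdot\tau$, which spend most of their time on very short runs. Theorem 19 needs the extra memory to be additive, because a constant factor would accumulate over the levels of the certificate.

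## Conclusion

For paddable problems with polynomial-time verification, time-sharing is either exactly optimal or can be improved exponentially. Under hypothesis (H) it is exactly optimal for circuit satisfiability. The step counts of Frontier Search with a normalized prior are then the best general guarantees, and no algorithm attains linear time with an improper prior. For in-place races, Kraft's inequality already follows from $\mathrm{NP}\ne\mathrm{PSPACE}$.

It remains open whether an assumption of this kind suffices for algorithms with unrestricted memory.

## References

[BMSV08] L. Bienvenu, An. Muchnik, A. Shen, and N. Vereshchagin. Limit complexities revisited. In *Proceedings of STACS*, 2008. arXiv:0802.2833.

[Cla26] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.

[Hut02] M. Hutter. The fastest and shortest algorithm for all well-defined problems. *International Journal of Foundations of Computer Science*, 13:431–443, 2002.

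[Jon93] N. D. Jones. Constant time factors do matter. In *Proceedings of STOC*, pages 602–611, 1993.

[Kar61] J. Karush. A simple proof of an inequality of McMillan. *IRE Transactions on Information Theory*, 7:118, 1961.

[Lev73] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9:265–266, 1973.

[LV93] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and its Applications*. Springer, 1993.

[Nep70] V. A. Nepomnjaščiĭ. Rudimentary predicates and Turing calculations. *Soviet Mathematics Doklady*, 11:1462–1465, 1970.

[Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.

[PP10] R. Paturi and P. Pudlák. On the complexity of circuit satisfiability. In *Proceedings of STOC*, 2010.

[Sch04] J. Schmidhuber. Optimal ordered problem solver. *Machine Learning*, 54:211–254, 2004.

[Sch80] A. Schönhage. Storage modification machines. *SIAM Journal on Computing*, 9:490–508, 1980.

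[SGSS10] Sun Yi, T. Glasmachers, T. Schaul, and J. Schmidhuber. Frontier Search. In *Proceedings of the Third Conference on Artificial General Intelligence*, 2010.

[SW22] A. Z. Salamon and M. Wehar. Superlinear lower bounds based on ETH. In *Proceedings of STACS*, 2022. arXiv:2008.06805.

[Wil13] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM Journal on Computing*, 42:1218–1244, 2013.

[Wil14] R. Williams. Nonuniform ACC circuit lower bounds. *Journal of the ACM*, 61(1), 2014.

[Wil24] R. Williams. Self-improvement for circuit-analysis problems. In *Proceedings of STOC*, 2024. ECCC TR23-082.
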